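# EDGE-CK: View-Local Core Kernels of Size near ε^(−3/2) for Min-Max Multiple Kernel Clustering, with a Matching Lower Bound for Robust Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

A core kernel (Liang et al., 2025) replaces the base kernels of a multiple kernel clustering problem by small matrices that give the same kernel weights up to $\varepsilon$. The known construction has size $\widetilde O(\varepsilon^{-2})$ and is *view-local*: each kernel is compressed separately, and only randomness is shared. We study how far view-local constructions can be improved for SimpleMKKM and its weight-regularized variant. We assume bounded positive kernels, a constant eigengap, and fixed numbers of kernels and clusters. If the core must keep a constant relative eigengap, size $\widetilde\Omega(\varepsilon^{-2})$ is necessary. Without this requirement, size $O(\varepsilon^{-3/2-\kappa})$ suffices for every $\kappa>0$: we read the weights off the spectral edge of a random matrix, which fluctuates only on the Tracy–Widom scale. This core is robust, in that its objective need only be minimized to relative accuracy $\varepsilon^{1+o(1)}$. We prove that the exponent $3/2$ is optimal among view-local cores with this robustness.

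## 1. Introduction

Multiple kernel clustering (MKC) learns one weight per view and clusters with the weighted sum of the views' kernels. Learning the weights requires repeated eigendecompositions of $n\times n$ matrices. Liang et al. (2025) therefore proposed learning them from a core kernel, and gave a construction, SVD-CK, of size $\widetilde O(\varepsilon^{-2})$.

To ask whether this size is optimal, one must say what a construction may do. If it may first solve the full problem, it can project every kernel onto the optimal $k$-dimensional eigenspace and recover the weights exactly. SVD-CK has a property that excludes this shortcut: once the anchors are drawn, its $p$-th matrix depends on the $p$-th kernel alone. Uniform subsampling (Liang et al., 2023) has the same property. It lets views held by different parties be compressed without interaction.

For such constructions, $\varepsilon^{-2}$ looks like a natural limit. The weights depend on inner products between views, and sampling and random projection both need about $\varepsilon^{-2}$ coordinates to estimate an inner product (see Jayram & Woodruff, 2013). We show that the limit holds for cores that keep an eigengap, and that it fails in general. Under the assumptions of Section 2, the bounds for view-local constructions are as follows.

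| Requirement on the core | Lower bound (Theorem 3.3) | Upper bound |
|---|---|---|
| Constant relative eigengap | $\widetilde\Omega(\varepsilon^{-2})$ | $\widetilde O(\varepsilon^{-2})$ (Liang et al., 2023; 2025) |
| Robust to relative error $\varepsilon^{1+o(1)}$ | $\varepsilon^{-3/2+o(1)}$ | $O(\varepsilon^{-3/2-\kappa})$ (Theorem 4.1) |
| None | $\widetilde\Omega(\varepsilon^{-1})$ | $O(\varepsilon^{-3/2-\kappa})$ (Theorem 4.1) |

The lower bounds allow arbitrary nonlinear compression and real entries of unlimited precision. We know of no earlier lower bound for this model, and of no view-local construction with exponent below $2$. Our construction has large subpolynomial overheads. It is a result about size, and we report no experiments.

## 2. Related Work

**Notation and assumptions.** The numbers of kernels $m\ge2$ and clusters $k\ge2$, the parameter $\mu\ge0$, and $\beta,g,\kappa>0$ are constants. Hidden constants may depend on them, but never on $n$ or the input. We take $\varepsilon$ sufficiently small and put $\ell=\log(1/\varepsilon)$. In our bounds, $\widetilde O$ and $\widetilde\Omega$ hide powers of $\ell$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\lambda_j$ for the $j$-th largest eigenvalue, and $\overline{\operatorname{tr}}$ for the normalized trace. The probability simplex is $\Delta$, and $T_j$ is the $j$-th Chebyshev polynomial.

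### 2.1. Multiple Kernel Clustering

For a tuple $B=(B_1,\dots,B_m)$ of symmetric matrices, let

$$B_\gamma=\sum_p\gamma_p^2B_p,\qquad F_B(\gamma)=\sum_{j\le k}\lambda_j(B_\gamma),\qquad f_B(\gamma)=F_B(\gamma)+\mu\|\gamma\|^2 .$$

Given kernel matrices $K_p\in\mathbb R^{n\times n}$, put $A_p=K_p/n$. The kernel weights $\alpha$ minimize $f_A$ over $\Delta$. For $\mu=0$ this is SimpleMKKM (Liu, 2022). For $\mu>0$ it is SMKKM-KWR (Li et al., 2023), up to an additive constant. We use the hypotheses of Liang et al. (2025), with the upper bound on the kernels normalized to one.

**Assumption 2.1.** Each $K_p$ is positive semidefinite (PSD) with entries in $[\beta,1]$. Moreover, $\lambda_j(A_\gamma)-\lambda_{j+1}(A_\gamma)\ge g$ for all $j\le k$ and $\gamma\in\Delta$.

We call such inputs *admissible*. For them $\alpha$ is unique and $\min_p\alpha_p=\Omega(1)$ (Lemma A.1).

### 2.2. Sketching, Communication and Spectral Edges

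Gap-Hamming is the standard source of $\varepsilon^{-2}$ lower bounds (Indyk & Woodruff, 2003; Chakrabarti & Regev, 2012). Sending an entire $s\times s$ core would give at best $s=\widetilde\Omega(1/\varepsilon)$. We instead simulate Chebyshev iteration with deflation (cf. Kuczyński & Woźniakowski, 1992; Allen-Zhu & Li, 2016), as in distributed PCA (Garber et al., 2017).

The construction borrows four tools: independent sketches inserted between the factors of a product (Dobra et al., 2002), edge universality for deformed Wigner matrices (Lee & Schnelli, 2015), block encodings (Gilyén et al., 2019), and the clock construction (Kitaev et al., 2002). The last two come from quantum computation and are used here only as linear algebra.

## 3. View-Local Core Kernels and Their Lower Bound

### 3.1. Definition of View-Local Core Kernel

**Definition 3.1.** A tuple $B$ of PSD $s\times s$ matrices is an *$\varepsilon$-core* if every minimizer $\tilde\alpha$ of $f_B$ on $\Delta$ satisfies $\|\tilde\alpha-\alpha\|_\infty\le\varepsilon$. A construction is *view-local* if $B_p=\Phi_p(K_p,\omega)$, where $\omega$ is a shared random seed and the maps $\Phi_p$ are fixed before the input is seen.

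**Definition 3.2.** An $\varepsilon$-core is

- *$\theta$-gapped* if $\lambda_j(B_\gamma)-\lambda_{j+1}(B_\gamma)\ge\theta f_B(\gamma)$ for all $j\le k$ and $\gamma\in\Delta$;
- *$\theta$-robust* if every $\gamma\in\Delta$ with $f_B(\gamma)\le(1+\theta)\min_\Delta f_B$ satisfies $\|\gamma-\alpha\|_\infty\le\varepsilon$.

**Remark.** Robustness is the usual weak-coreset requirement that approximate solutions transfer to the original problem. SVD-CK is $\Omega(1)$-gapped for large $s$ with high probability. Indeed, the square of each of its matrices differs from the square of the normalized anchor submatrix by at most a sample covariance error, which is $o(1)$. The anchor submatrices inherit the gap (see Section B.7).

### 3.2. Lower Bound

**Theorem 3.3.** *For all $m,k\ge2$ and $\mu\ge0$ there are $\beta,g>0$ and $n_0=O(\varepsilon^{-2})$ with the following property. Let $n$ be a multiple of $n_0$. Suppose a view-local construction of size $s$ outputs an $\varepsilon$-core with probability at least $0.9$ on every admissible input with $n$ samples. Then:*

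1. *$s=\widetilde\Omega(\varepsilon^{-1})$.*
2. *If, on the same event, the core is $\theta$-gapped or $\theta$-robust, where $\varepsilon^2\le\theta\le1$, then $s=\widetilde\Omega(\sqrt\theta\,\varepsilon^{-2})$.*
3. *If, on the same event, $|\min_\Delta f_B-\min_\Delta f_A|\le\varepsilon$, then $s=\widetilde\Omega(\varepsilon^{-3/2})$.*

The proof evaluates the core's objective with the following protocol.

**Lemma 3.4.** *Alice and Bob hold PSD $s\times s$ matrices $M_1,M_2$ with $\|M_1+M_2\|\le1$. Let $\theta\le1$ and $0<\xi\le\min(\theta,1/s)$. With $s\theta^{-1/2}\operatorname{polylog}(1/\xi)$ bits and failure probability $O(\xi)$, they can compute $\sum_{j\le k}\lambda_j(M_1+M_2)$ within $O(\theta)$. The error is $O(\xi)$ if the first $k$ eigengaps are at least $\theta$.*

**Remark.** Solving a well-conditioned core thus costs $\widetilde O(s/\sqrt\theta)$ bits, while finding the weights requires $\Omega(\varepsilon^{-2})$ bits. The proofs are in Sections B.1 and B.2.

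## 4. Construction Method and Theoretical Analysis

### 4.1. Construction Idea

Let $W_1,W_2,\dots$ be shared $s\times s$ matrices from the Gaussian orthogonal ensemble (GOE), normalized to have limiting spectrum $[-2,2]$. Two views holding vectors $x$ and $y$ can output $\sum_ix_iW_i$ and $\sum_iy_iW_i$. By the Tracy–Widom law, the largest eigenvalue of the sum is $2\|x+y\|$ with relative error of order $s^{-2/3}$. A random projection to dimension $s$ has error of order $s^{-1/2}$.

Three obstacles separate this example from a core kernel. First, the weights are a nonlinear function of all $m$ kernels. Second, sketching that function creates noise, which shifts the edge by an unknown amount that can far exceed $\varepsilon$. Third, the answer must appear as the *minimizer* for a tuple of *PSD* matrices.

### 4.2. Edge-Based Core Kernel

An object is *public* if it does not depend on the input. A matrix is *local* if it depends only on the seed and on one publicly specified kernel. Public matrices count as local.

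Let $w_p=\alpha_p^2$. Fix a constant $\zeta>0$ such that $\zeta\sum_i1/w_i\le1/2$ on all admissible inputs. For $p\ne q$ define

$$z_{pq}=C_0\sqrt{w_q\Big(\frac1{w_p}-\zeta\sum_i\frac1{w_i}\Big)},\tag{1}$$

where the constant $C_0$ is large enough that $z_{pq}\ge3$. For $0<\kappa\le1/10$ set

$$r=\lceil\varepsilon^{-3/2-\kappa}\rceil,\qquad r_1=\lceil r^{1+\kappa}\rceil,\qquad r_2=\lceil r^{1+2\kappa}\rceil,\qquad\eta=\ell\,r^{-2/3}.$$

**Algorithm 1: EDGE-CK, as run by view $i$**

1. Compute view $i$'s sketches in the formulas that estimate the numbers $z_{pq}$ (Lemmas 4.2 and 4.3).
2. Convert these sketches into orthogonal matrices (Lemma 4.4).
3. Assemble them into a symmetric matrix $H_i$ with $\|H_i\|\le1$ (Lemma 4.5).
4. Compute a coarse core matrix $C_i\succeq cI$ (Lemma 4.6).
5. Output $B_i=\frac1k(C_i\otimes I+cI\otimes H_i)\otimes I_k$.

### 4.3. Theoretical Analysis of Edge-Based Core Kernel

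**Theorem 4.1.** *For all fixed $m,k,\mu,\beta,g$ and $\kappa>0$, there is a view-local construction of size $O(\varepsilon^{-3/2-\kappa})$ that, on every admissible input, outputs an $\varepsilon^{1+o(1)}$-robust $\varepsilon$-core with probability $1-o(1)$ as $\varepsilon\to0$.*

Call a quantity *mild* if it has a public bound $\exp((\log\ell)^{O(1)})$. Mild quantities are $\varepsilon^{-o(1)}$ and stay mild when raised to a power $(\log\ell)^{O(1)}$.

A *formula* is a public binary tree whose gates are products or linear combinations with mild public coefficients. It is *shallow* if its depth is $(\log\ell)^{O(1)}$. It is *tame* if the values at all its nodes have mild norm.

Finally, put $U_j(x)=1-T_j(1-2x)$, so that $0\le U_j(x)\le2j^2x$ on $[0,1]$. All the following lemmas assume an admissible input.

**Lemma 4.2.** *A shallow tame formula computes $z_{pq}$ within $\varepsilon^2$. Its leaves are public constants and traces $\operatorname{tr}U_j(A_\gamma)$, with $j=O(\ell)$ and public $\gamma\in\Delta$.*

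**Lemma 4.3.** *There is a shallow formula in local matrices, each with at most $r_2$ rows and columns, that with probability $1-o(1)$ is tame and has a value $Y$ with $\|Y\|=z_{pq}+O(\eta)$.*

**Lemma 4.4.** *For such a formula there are public mild $L,\Lambda$ and local orthogonal matrices $O_1,\dots,O_L$ of size $r_2$ times a mild factor, with the following property. Whenever the formula is tame, the top-left $r_2\times r_2$ block $X$ of $O_L\cdots O_1$ satisfies $\|\Lambda X-Y\|\le\varepsilon^2$, where $Y$ is padded with zeros.*

**Lemma 4.5.** *There are a public mild $M\ge\ell$ and symmetric matrices $H_i$, local to view $i$, with $\|H_i\|\le1$ and size at most $Mr_2$, such that with probability $1-o(1)$,*

$$\lambda_1(H_\alpha)\le\eta,\qquad\lambda_1(H_\gamma)\ge\|\gamma-\alpha\|_\infty/M-\eta\quad(\gamma\in\Delta).$$

**Lemma 4.6.** *For small $\delta>0$ there are $c=\Theta(1/\log(1/\delta))$ and matrices $C_i\succeq cI$, local to view $i$ and of size $\exp(O(\log^2(1/\delta)))$, such that with probability $1-O(\delta)$,*

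$$\max_{\gamma\in\Delta}|\lambda_1(C_\gamma)-F_A(\gamma)|=O(\delta).$$

**Remark.** Lemma 4.3 is the source of the exponent $3/2$. Lemma 4.5 already locates the weights, but with indefinite matrices. Adding a multiple of the identity would move the minimizer. Lemma 4.6 supplies positivity through an objective that is almost flat at $\alpha$. The proofs are in Sections B.3–B.8.

## 5. Conclusion

For SimpleMKKM and SMKKM-KWR under Assumption 2.1, the optimal size exponent of view-local cores is $2$ if they keep a constant relative eigengap. It is $3/2$ if they are only required to be $\varepsilon^{1+o(1)}$-robust. With neither requirement, we have shown only that the exponent lies in $[1,3/2]$. Our results do not cover the nonconvex MKKM-MR objective.

## A. Preliminaries of Proofs

### A.1. Properties of the Objective

**Lemma A.1.** *Suppose the kernels are PSD with entries in $[\beta,1]$.*

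*(a) If the orthonormal columns of $V$ span a top-$k$ eigenspace of $A_\gamma$, $\gamma\neq0$, then $\beta^3\le\operatorname{tr}(V^\top A_pV)\le1$. The function $f_A$ is $2\beta^3$-strongly convex on $\mathbb R^m$, and $\min_p\alpha_p=\Omega(1)$.*

*(b) If $B$ is an $\varepsilon$-core with minimizer $\tilde\alpha$, then $0<f_B(\tilde\alpha)=\Theta(\|B_p\|+\mu)$ for every $p$, and*

$$f_B(\gamma)\ge f_B(\tilde\alpha)(1+\|\gamma-\tilde\alpha\|^2)\quad(\gamma\in\Delta).\tag{2}$$

*Proof.* For any PSD tuple, $f_B(\gamma)=\max_{z\in\mathcal Z}\sum_pz_p\gamma_p^2$. Here $\mathcal Z$ is the convex hull of the vectors $(\operatorname{tr}(V^\top B_pV)+\mu)_p$, as $V$ ranges over top-$k$ eigenbases of the matrices $B_\gamma$, $\gamma\ne0$. By the minimax theorem, a minimizer $\tilde\alpha$ also minimizes $\sum_pz_p\gamma_p^2$ for some $z\in\mathcal Z$, with the same value. If that value is positive, then $z_p=f_B(\tilde\alpha)/\tilde\alpha_p$. This gives (2), because

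$$\sum_p\gamma_p^2/\tilde\alpha_p=1+\sum_p(\gamma_p-\tilde\alpha_p)^2/\tilde\alpha_p.$$

(a) The entries of $A_\gamma$ are within a factor $1/\beta$ of each other. Its unit Perron vector $v$ therefore has $v_i\ge\beta\max_jv_j\ge\beta/\sqrt n$, so $v^\top A_pv\ge\beta^3$. Hence $\mathcal Z\subset[\beta^3,1+\mu]^m$, which proves all three claims.

(b) By (a), $\tilde\alpha_p=\Omega(1)$. Thus $f_B(\tilde\alpha)\ge\tilde\alpha_p^2(\|B_p\|+\mu)=\Omega(\|B_p\|+\mu)$. Comparison with the $p$-th vertex gives $f_B(\tilde\alpha)\le k\|B_p\|+\mu$. If the value were zero, $f_B$ would vanish identically and $B$ would not be a core. ∎

### A.2. Cited Results

**Theorem A.2** (Chakrabarti & Regev, 2012). *Alice and Bob hold $x,y\in\{\pm1\}^d$ with $|\langle x,y\rangle|\ge\sqrt d$. Finding the sign of $\langle x,y\rangle$ with probability $2/3$ requires $\Omega(d)$ bits, even with shared randomness and any number of rounds.*

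**Theorem A.3** (Gaussian estimates). *Let $A\succeq0$ be $n\times n$ with $\operatorname{tr}A\le1$, let $\mathbf A=A\otimes I_{r_1}$, and let $E$ be symmetric $n\times n$. Let $\Gamma\in\mathbb R^{nr_1\times r}$ and $G\in\mathbb R^{nr_1\times r_2}$ have independent $N(0,1/r_1)$ and $N(0,1/r_2)$ entries, respectively. In $L^b$, uniformly for $1\le b\le r$,*

$$\|\mathbf A^{1/2}(GG^\top-I)\mathbf A^{1/2}\|=O(\sqrt{r_1/r_2}),$$

$$\|\Gamma^\top(E\otimes I_{r_1})\Gamma-(\operatorname{tr}E)I\|=O(\|E\|_F\sqrt{r/r_1}).$$

*Consequently $\|\mathbf A^{1/2}G\|$ and $\|\mathbf A^{1/2}\Gamma\|$ are $O(1)$ in $L^b$.*

The first estimate is the sample covariance bound of Koltchinskii & Lounici (2017). The second is the Hanson–Wright inequality with a union bound over a $1/4$-net of the sphere in $\mathbb R^r$.

**Theorem A.4** (Lee & Schnelli, 2015, Theorem 2.8). *Let $W$ be an $r\times r$ GOE matrix, and let $V$ be deterministic and symmetric with $\|V-vI\|\le r^{-a}$, for a scalar $v$ and fixed $a>0$. Put*

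$$\mathcal E(V)=\min_{u>\lambda_1(V)}\big(u+\overline{\operatorname{tr}}(uI-V)^{-1}\big).$$

*Then $r^{2/3}(\lambda_1(W+V)-\mathcal E(V))$ is bounded in probability, uniformly over such $V$.*

This is the case of limiting measure $\delta_0$, after shifting and diagonalizing $V$. The displayed formula is the upper edge of the free convolution (Biane, 1997). Uniformity follows because the theorem applies to every such sequence.

## B. Proofs of Theoretical Results

### B.1. Proof of Lemma 3.4

Let $M=I+M_1+M_2$ and $\lambda=\lambda_1(M)\in[1,2]$. Except with probability $O(\xi)$, a shared random unit vector $u$ has overlap at least $\xi^3$ with a top eigenvector.

Suppose the players know $t\ge1/4$ with $\sigma\le\lambda-t\le3\sigma$. Initially $t=\sigma=1/2$. They compute $u'=T_D(M/t)u$ by the three-term recurrence, where $D=\lceil C\sigma^{-1/2}\log(1/\xi)\rceil$ and $C$ is a large constant. Each step exchanges two matrix–vector products.

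Rounding errors propagate through Chebyshev polynomials of the second kind. On the spectrum of $M/t$, Chebyshev polynomials of either kind and degree at most $D$ are bounded by $\xi^{-O(1)}$. Hence $O(\log(1/\xi))$ bits per coordinate give $u'$ within $\xi^{10}$.

We have $\xi^3T_D(\lambda/t)\le\|u'\|\le T_D(\lambda/t)$. This determines $\operatorname{arccosh}(\lambda/t)=\Theta(\sqrt\sigma)$ within $O(\sqrt\sigma/C)$, and so gives $\hat\lambda$ with $|\hat\lambda-\lambda|\le\sigma/2$. Replace $(t,\sigma)$ by $(\hat\lambda-\sigma,\sigma/2)$. Stop after running the first stage with $\sigma\le\theta/6$.

In that stage $\|u'\|\ge\xi^{-3}$, while $|T_D|\le1$ on $[0,1]$. The normalized computed vector $v$ therefore has a component of norm $O(\xi^3)$ on eigenvalues at most $t$. So $\lambda-v^\top Mv$ and $\|Mv-(v^\top Mv)v\|$ are $O(\theta)$. They are $O(\xi^3)$ if the top gap is at least $\theta/2$.

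By Weyl's inequality, the spectrum of the compression of $M$ to $v^\perp$ matches $\lambda_2(M),\lambda_3(M),\dots$ to the same accuracy. The players compute $v^\top Mv-1$, compress their matrices to $v^\perp$, and repeat, for $k$ rounds in all. ∎

### B.2. Proof of Theorem 3.3

**The inputs.** Take orthogonal vectors $e_1=\mathbf1,e_2,\dots,e_k\in\{\pm1\}^{2^k}$. For $x,y\in\{\pm1\}^N$, set $u_j=e_j\otimes\mathbf1$, $v_1=e_k\otimes x$, and $v_p=e_k\otimes y$ for $p\ge2$. Define

$$K_p=3^{-k}\Big(\sum_{j<k}3^{k-j}u_ju_j^\top+c_pv_pv_p^\top\Big),\qquad c_1=1,\quad c_2=\dots=c_m=c=\frac1{4m}.$$

All entries lie in $[1/6,1]$. Let $\rho=\langle x,y\rangle/N$, $P=\gamma_1^2$ and $Q=c\sum_{p\ge2}\gamma_p^2$. Apart from zeros, the eigenvalues of $3^kA_\gamma$ are $3^{k-j}\|\gamma\|^2$ for $j<k$, and

$$\Lambda_\pm=\tfrac12\Big(P+Q\pm\sqrt{(P-Q)^2+4\rho^2PQ}\Big).$$

Since $\Lambda_+\le\|\gamma\|^2$ and $\Lambda_+-\Lambda_-\ge\rho(P+Q)$, the input is admissible when $\rho$ is bounded below by a positive constant.

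Thus $3^kf_A=a\|\gamma\|^2+\Lambda_+$ for a constant $a\ge3$. Regard this as a function of real $\rho\in(0,1]$. Its minimizer is interior, is smooth in $\rho$ by strong convexity, and has $\alpha_2=\dots=\alpha_m$. Stationarity gives

$$\frac{\alpha_2}{\alpha_1}=\frac{a+\partial_P\Lambda_+}{a+c\,\partial_Q\Lambda_+}.$$

Both partial derivatives lie in $[0,1]$, so this ratio is at most $4/3$ and $Q\le P/2$. The ratio therefore tends to $(a+1)/a$ as $\rho\to0$. At $\rho=1$ it equals $(a+1)/(a+c)$. So $\alpha_1(\rho)$ is not constant.

Choose a dyadic interval $[\rho_0-h,\rho_0+h]\subset(0,1)$ on which $|\alpha_1'|=\Omega(1)$. On it the optimal value has derivative $3^{-k}\partial_\rho\Lambda_+=\Omega(1)$ as well.

Take a Gap-Hamming instance $x',y'$ whose length $d=\Theta(\varepsilon^{-2})$ is a power of two. Pad it with fixed coordinates to length $N=d/h$, so that $\rho=\rho_0+\langle x',y'\rangle/N$. Then $h/\sqrt d\le|\rho-\rho_0|\le h$. If $d\varepsilon^2$ is a small enough constant, an $O(\varepsilon)$-approximation of either $\alpha_1$ or $\min f_A$ decides the instance. Put $n_0=2^kN$. Replicating samples handles its multiples.

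**The protocol.** Using the shared seed, Alice computes $B_1$ and Bob computes $B_2,\dots,B_m$. We may assume $k<s\le\varepsilon^{-2}$, padding with zeros if necessary. They absorb the regularizer by adding $(\mu/k)I$ to each matrix. By Lemma A.1(b), the resulting norms agree up to a constant factor. Alice sends $\lfloor\log_2\|B_1\|\rfloor$ modulo a large constant, from which Bob recovers it. They rescale so that all $\|B_p\|\le1$ and $\min f_B=\Omega(1)$.

They now minimize $f_B$ by nested ternary search. On an interval, discarding the outer third next to the larger of two trisection values raises the minimum by at most twice the evaluation error. Partial minimization over the simplex preserves convexity and an $O(1)$ Lipschitz bound. So evaluations of accuracy $\tau\ge\varepsilon^3$ give a point within $\tau\ell^{O(1)}$ of optimal in value, after $\ell^{O(1)}$ evaluations.

Evaluate by Lemma 3.4, with $\xi=\varepsilon^3$ and with $\theta/\ell^{C}$ in place of $\theta$, for large $C$. This costs $\widetilde O(s/\sqrt\theta)$ bits, and the players stop if they exceed that budget. The output has value at most $(1+\theta)\min f_B$. For a $\theta$-robust core it is within $\varepsilon$ of $\alpha$. For a $\theta$-gapped core its value is at most $(1+\varepsilon^2)\min f_B$, so by (2) it is within $2\varepsilon$ of $\alpha$. Theorem A.2 gives part 2.

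For part 1, run the protocol with $\theta=\varepsilon^2$ and use (2). For part 3, run it with $\theta=\varepsilon$ and use the estimated optimal value. ∎

### B.3. Proof of Lemma 4.2

Here *negligible* means at most $\varepsilon^{10}$ times a mild factor. Reciprocals and square roots on a fixed positive interval have tame formulas of depth $O(\log\ell)$ and negligible error: truncate a power series after $O(\ell)$ terms.

**Values of the objective.** Fix a public $\gamma\in\Delta$. For $t\ge g/8$, let $h_t(x)=\Pr[\operatorname{Bin}(D,x)\ge tD]$, where $D=\lceil C\ell\rceil$ and $C$ is large. By Hoeffding's inequality, $1-h_t(x)$ is negligible for $x\ge t+g/16$. Likewise $h_t(x)/x$ is negligible for $x\le t-g/16$, since

$$h_t(x)\le Dx\Pr[\operatorname{Bin}(D-1,x)\ge tD-1].$$

A polynomial that is bounded on $[0,1]$ and vanishes at $0$ is a combination of the $U_j$ with bounded coefficients. Thus $N_t=\operatorname{tr}h_t(A_\gamma)$ and $S_t=\operatorname{tr}(A_\gamma h_t(A_\gamma))$ are linear combinations of leaves. Also $0\le N_t\le1/t$, by Markov's inequality and $\operatorname{tr}A_\gamma\le1$.

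Let $\varphi$ be a rescaled polynomial of the same kind, with values in $[0,1]$ on the bounded range needed below. Choose it negligible below $-1/4$ and negligibly different from $1$ above $1/4$. For multiples $t\in[g/4,1]$ of $g/8$, set

$$\chi_t=\varphi(N_{t+g/8}-k+\tfrac12)\,\varphi(k+\tfrac12-N_{t-g/8}).$$

If $\lambda_k(A_\gamma)<t+g/16$ or $\lambda_{k+1}(A_\gamma)>t-g/16$, then $\chi_t$ is negligible. Otherwise $S_t-F_A(\gamma)$ is negligible. At the grid point nearest the middle of the gap, $\chi_t\ge1/2$. Therefore $\sum_t\chi_tS_t/\sum_t\chi_t$ gives $F_A(\gamma)$, and hence $f_A(\gamma)$, with negligible error in depth $O(\log\ell)$.

**Minimization.** Parametrize the hyperplane $\sum_p\gamma_p=1$ by its first $m-1$ coordinates. On it, $A_\gamma=\|\gamma\|_1^2A_{|\gamma|/\|\gamma\|_1}$. So the gap and the evaluation above extend to the box $[-3,3]^{m-1}$.

The Riesz projection onto the top $k$ eigenvalues extends $f_A$ to a bounded holomorphic function on a fixed complex neighborhood of this box. Its tensor Chebyshev interpolant of degree $O(\ell)$ therefore approximates it, together with three derivatives, with negligible error. The Chebyshev coefficients of the interpolant and its derivatives are mild linear combinations of values of $f_A$.

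By Lemma A.1(a), a constant number of gradient steps from the center of $\Delta$, followed by $O(\log\ell)$ Newton steps, find $\alpha$ with negligible error and stay in the box. Each step has a tame formula of depth $O(\log\ell)$: use $T_{i+j}=2T_iT_j-T_{i-j}$ with $i-j\in\{0,1\}$, and invert the Hessian by Cramer's rule. Finally evaluate (1). The total depth is $O(\log^2\ell)$. ∎

### B.4. Proof of Lemma 4.3

Write $X=O_*(a)$ if $(\mathbb E\|X\|^b)^{1/b}=O(a)$ for every mild $b$. Suppose the leaves of a shallow tame formula are perturbed by $O_*(\text{mild}\cdot r^{-\kappa/2})$. Then every node is perturbed by a quantity of the same form. Indeed, by Hölder's inequality each level multiplies the error by a mild factor and at most doubles the required exponent $b$. We call this *stability*.

Let $z$ be the value of the formula in Lemma 4.2, and let $\nu=r^{-\kappa/3}$.

**Step 1: an unbiased matrix estimate.** Consider a leaf $\operatorname{tr}U_j(A_\gamma)$ and put $\mathbf A=A_\gamma\otimes I_{r_1}$. Define $\hat U_0=0$, $\hat U_1=2\mathbf A$, and, for $i-j\in\{0,1\}$ and $j\ge1$,

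$$\hat U_{i+j}=2\hat U_i+2\hat U_j-2\hat U_iGG^\top\hat U_j-\hat U_{i-j}.\tag{3}$$

Each $\hat U$ on the right is an independent copy, and $G$ is a fresh matrix as in Theorem A.3. The polynomials $U_j$ satisfy (3) without $GG^\top$, and $\mathbb EGG^\top=I$. Hence $\mathbb E\hat U_j=U_j(\mathbf A)$.

Write $\hat U_j=\mathbf A^{1/2}\hat R_j\mathbf A^{1/2}$. The recursion for $\hat R_j$ is the tame recursion for $R_j(\mathbf A)$, where $R_j(x)=U_j(x)/x$, with each middle factor $\mathbf A$ replaced by $\mathbf A^{1/2}GG^\top\mathbf A^{1/2}$. For a fresh $\Gamma$, stability and Theorem A.3 give

$$\Gamma^\top\hat U_j\Gamma=\operatorname{tr}U_j(A_\gamma)\,I_r+O_*(\text{mild}\cdot r^{-\kappa/2}),\tag{4}$$

and the error has mean zero.

Multiplying (3) on both sides by sketching matrices expresses the left side of (4) as a shallow formula. Its leaves are the local matrices $X^\top(A_p\otimes I_{r_1})X'$, where $X,X'$ are copies of $G$ or $\Gamma$. All its nodes are $O_*(\text{mild})$.

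Substitute independent estimates (4) for the trace leaves of Lemma 4.2, replace constants by multiples of $I_r$, and take the symmetric part. Call the result $Z$. Independence of the subtrees gives $\mathbb EZ=zI$. Moreover, $V=Z$ has these properties:

1. $V$ is a shallow formula in local matrices, and its nodes are $O_*(\text{mild})$.
2. The law of $V$ is invariant under orthogonal conjugation, and $V-\mathbb EV=O_*(\nu)$.
3. The derivative of $V$ in the underlying standard Gaussians, as a map from the Euclidean to the Frobenius norm, is $O_*(\text{mild}\cdot r^{-1/2})$.

For the invariance, multiply every $\Gamma$ on the right by the same orthogonal matrix. Property 3 holds for the leaves by Theorem A.3 and propagates by the product rule.

**Step 2: the bias of the edge.** Let $V$ have properties 1–3, with mean $vI$. Put $m_j=\overline{\operatorname{tr}}(V-vI)^j$ and $\bar m_j(V)=\mathbb Em_j$, so that $\bar m_1=0$. Let $J=\lceil3/\kappa\rceil$, so that $\nu^J\le1/r$. The Gaussian Poincaré inequality and property 3 give $\operatorname{Var}m_j\le\text{mild}/r^2$ for $j\le J$.

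With probability $1-o(1)$, $\|V-vI\|=O(\nu)$. The minimizer defining $\mathcal E(V)$ is then near $v+1$, and

$$\mathcal E(V)=v+\min_{1/2\le u\le2}\Big(u+\frac1u+\sum_{j=1}^J\frac{m_j}{u^{j+1}}\Big)+O(\nu^J).$$

The minimum of $u+1/u$ is nondegenerate. So the displayed minimum is an analytic function of $(m_1,\dots,m_J)$ near zero. Let $2+P(m_2,\dots,m_J)$ be its degree-$J$ Taylor polynomial restricted to $m_1=0$. Then $P(0)=0$, and with probability $1-o(1)$,

$$\mathcal E(V)=2+v+P(\bar m(V))+O(\text{mild}/r).\tag{5}$$

**Step 3: removing the bias.** For independent copies $V^0,\dots,V^j$ of $V$, conditioning on $V^0$ and using invariance gives

$$\mathbb E\prod_{i=1}^j(V^0-V^i)=\mathbb E(V^0-vI)^j=\bar m_j(V)\,I.$$

In each monomial of $P$, replace every factor $m_j$ by such a product on fresh copies, and then take the symmetric part. This defines a fixed noncommutative polynomial $Q$ in some constant number $h$ of arguments. On independent copies of $V$, its expectation is $P(\bar m(V))I$. Every term of $Q$ is a product of at least two differences.

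Take independent copies $Z^\pi$ of $Z$, indexed by words $\pi$ over $\{1,\dots,h\}$. Define

$$V_0^\pi=Z^\pi,\qquad V_{t+1}^\pi=Z^\pi-Q(V_t^{\pi1},\dots,V_t^{\pi h}).$$

Write $V_t$ for the matrix at the empty word. For $t\le J$ it has properties 1–3. All differences inside $Q$ are $O_*(\nu)$, so telescoping the products gives $V_{t+1}-V_t=O_*(\nu^{t+2})$ by induction. The mean $v_JI$ of $V_J$ therefore satisfies

$$v_J=z-P(\bar m(V_{J-1}))=z-P(\bar m(V_J))+O(\nu^J).$$

By (5), $\mathcal E(V_J)=2+z+O(\text{mild}/r)$.

Let $W$ be an independent public GOE matrix and put $Y=W+V_J-2I$. Apply Theorem A.4 conditionally on $V_J$. With probability $1-o(1)$, it gives $\lambda_1(Y)=z_{pq}+O(\eta)$. The smallest eigenvalue of $Y$ is at least $z_{pq}-4-o(1)$, and $z_{pq}\ge3$, so $\|Y\|=\lambda_1(Y)$. Tameness follows from Markov's inequality and a union bound over the mild number of nodes. ∎

### B.5. Proof of Lemma 4.4

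Pad all matrices to size $r_2$, and let $\Pi$ project onto the first $r_2$ coordinates. Say that a product $O$ of local orthogonal matrices *encodes* its top-left block $X$. A local contraction $X$ is encoded by

$$\begin{pmatrix}X&(I-XX^\top)^{1/2}\\(I-X^\top X)^{1/2}&-X^\top\end{pmatrix}.$$

If a matrix that should be a contraction is not, its owner uses the identity instead. We use three operations on encodings.

*Products and transposes.* Given encodings on $\mathbb R^{r_2}\oplus\mathcal H$ and $\mathbb R^{r_2}\oplus\mathcal H'$, extend both by the identity to $\mathbb R^{r_2}\oplus\mathcal H\oplus\mathcal H'$. Their product encodes $XX'$. Also, $O^\top$ encodes $X^\top$.

*Combinations.* For $|a|+|b|=1$, take the direct sum of two encodings, with signs. Conjugate it by a public orthogonal matrix that sends $x\in\mathbb R^{r_2}$ to $(\sqrt{|a|}\,x,\sqrt{|b|}\,x)$. This encodes $aX+bX'$. Multiplying by a scalar contraction covers $|a|+|b|\le1$. In these operations, sizes and lengths add, up to $O(r_2)$ and $O(1)$ respectively.

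*Amplification.* Let $N\ge3$ be odd and $\|X\|\le1/(2N)$. By the amplitude amplification identity (see Gilyén et al., 2019),

$$\big(O(2\Pi-I)O^\top(I-2\Pi)\big)^{(N-1)/2}O$$

encodes the matrix $X_N$ obtained from $X$ by replacing each singular value $\sin\vartheta$ with $y=\sin N\vartheta$. Here $N\vartheta\le\pi/4$ and $y\le1/2$. Since $\arcsin$ has nonnegative Taylor coefficients,

$$\tfrac N2\sin\big(\tfrac1N\arcsin y\big)=\sum_jb_jy^{2j+1},\qquad\sum_j|b_j|\le\tfrac N2\sinh\tfrac\pi{2N}\le1.$$

Hence $\frac N2X=\sum_jb_jX_N(X_N^\top X_N)^j$. Truncating after $O(\ell)$ terms encodes $\frac N2X$ within $\varepsilon^{10}$. This multiplies size and length by $O(N\ell^2)$.

Let $\Lambda$ be eight times the tameness bound. We encode each node's value divided by $\Lambda$, by induction on depth. The first two operations encode a gate's value divided by $\Lambda N/2$, for a suitable mild odd $N$. This has norm at most $1/(4N)$, apart from the accumulated error, so amplification restores the factor $1/\Lambda$. Each level multiplies size, length and error by a mild factor. The formula is shallow, so the claim follows. ∎

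### B.6. Proof of Lemma 4.5

Fix $p\ne q$ and apply Lemmas 4.3 and 4.4, so that $\Lambda\|X\|=z_{pq}+O(\eta)$. Insert identity factors so that $m$ divides $L$ and the owner $i_t$ of $O_t$ cycles through the views.

Put $a=C_0^2/\Lambda^2$ and $b=L/(\zeta m)$. For $v\in\mathbb R^m$ and $\psi=(\psi_0,\dots,\psi_L)$ with $\psi_0\in\operatorname{range}\Pi$, define

$$\mathcal Q_v(\psi)=v_p\|\Pi\psi_L\|^2-av_q\|\psi_0\|^2-b\sum_{t=1}^Lv_{i_t}\|\psi_t-O_t\psi_{t-1}\|^2.$$

The coefficient of $v_i$ is a quadratic form of mild norm that is local to view $i$.

Let $d_t=\psi_t-O_t\psi_{t-1}$, $D_0=aw_q\|\psi_0\|^2$, $D_t=bw_{i_t}\|d_t\|^2$ and $D=\sum_{t\ge0}D_t$. The variables $\psi_0,d_1,\dots,d_L$ are free, and

$$\Pi\psi_L=X\psi_0+\sum_t\Pi O_L\cdots O_{t+1}d_t.$$

By orthogonality of the $O_t$ and the definition (1),

$$R:=\max_{\psi\ne0}\frac{\|\Pi\psi_L\|^2}{D}=\Big\|\frac{XX^\top}{aw_q}+\sum_t\frac{I}{bw_{i_t}}\Big\|=\frac{\|X\|^2}{aw_q}+\zeta\sum_i\frac1{w_i}=\frac1{w_p}+O(\eta).$$

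It follows that, for all $\psi$,

$$\mathcal Q_w(\psi)\le(w_p-1/R)\|\Pi\psi_L\|^2\le O(\eta)\|\psi\|^2.\tag{6}$$

Let $u$ be a top left singular vector of $X$. A maximizer with $D=1$ is given by

$$\psi_0=\frac{X^\top u}{aw_q\sqrt R},\qquad d_t=\frac{(O_L\cdots O_{t+1})^\top u}{bw_{i_t}\sqrt R}.$$

It has $D_0=\|X\|^2/(aw_qR)\ge1/3$ by the choice of $\zeta$. Its squared norm is mild and at least $R\ge1/2$.

Given $\gamma\in\Delta$, let $v_i=\gamma_i^2$ and $\varrho_i=v_i/w_i$. Use a pair $p\neq q$ for which $\varrho_p$ is largest and $\varrho_q$ is smallest. Then $\varrho_q\le1\le\varrho_p$, so

$$\varrho_p-\varrho_q\ge\max_i|\varrho_i-1|\ge\|\gamma-\alpha\|_\infty.$$

For the maximizer above,

$$\mathcal Q_v(\psi)=\varrho_p(1+O(\eta))-\varrho_qD_0-\sum_{t\ge1}\varrho_{i_t}D_t\ge\tfrac13\|\gamma-\alpha\|_\infty-O(\eta).\tag{7}$$

Let $H_i$ be the direct sum, over all ordered pairs, of the coefficient matrices of $v_i$, divided by a sufficiently large common mild number. Then (6) and (7) give the claim. ∎

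### B.7. Proof of Lemma 4.6

Sample $t=\lceil\delta^{-3}\rceil$ shared indices independently and uniformly. Let $S_p$ be the corresponding submatrix of $K_p$, divided by $t$.

Concatenate feature maps of the $m$ kernels, and let $\Sigma,\hat\Sigma$ be the full and sampled second-moment matrices. Then $\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le m^2/t$. The nonzero spectra of $A_\gamma$ and $S_\gamma$ are those of $D\Sigma D$ and $D\hat\Sigma D$, where $D=\bigoplus_p\gamma_pI$. So with probability $1-O(\delta)$, corresponding eigenvalues differ by at most $\delta$ for all $\gamma\in\Delta$.

Let $S_p'$ be the $k$-th additive compound of $S_p$. The additive compound is linear in its argument, and its eigenvalues are the sums of $k$ eigenvalues with distinct indices. Thus $0\preceq S_p'\preceq I$ and $\lambda_1(S_\gamma')=F_A(\gamma)+O(\delta)$, with top gap at least $g/2$. By Lemma A.1(a), the top eigenvector $v$ satisfies $v^\top S_p'v\ge\beta^3$.

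Let $J=\lceil C\log(1/\delta)\rceil$ for large $C$, and set

$$\bar S_p=\frac1J\sum_{j=1}^JI^{\otimes(j-1)}\otimes S_p'\otimes I^{\otimes(J-j)}.$$

The matrix $\bar S_\gamma$ has the same top eigenvalue as $S_\gamma'$, top eigenvector $\bar v=v^{\otimes J}$, and top gap at least $g/(2J)$. Put $c=g/(4J)$. Obtain $C_p$ from $\bar S_p$ by raising every eigenvalue below $c$ to $c$.

Then $E=C_\gamma-\bar S_\gamma$ satisfies $0\preceq E\preceq cI$. The spectral distribution of $\bar S_p$ at $\bar v$ is the law of an average of $J$ independent variables in $[0,1]$ with mean at least $\beta^3$. By Hoeffding's inequality, it puts mass at most $\delta^2$ below $c$. Hence $\|E\bar v\|\le\delta$.

So $C_\gamma$ is within $O(\delta)$ of the block-diagonal matrix that equals $\lambda_1(\bar S_\gamma)$ on $\bar v$ and equals the compression of $C_\gamma$ on $\bar v^\perp$. The latter block has top eigenvalue at most $\lambda_1(\bar S_\gamma)-g/(2J)+c<\lambda_1(\bar S_\gamma)$. This proves the estimate. The size is at most $t^{kJ}$. ∎

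### B.8. Proof of Theorem 4.1

Take $H_i$ and $M$ from Lemma 4.5, and apply Lemma 4.6 with $\delta=M^{-4}$. The matrices $C_i$ then have mild size. The matrices $B_i$ of Algorithm 1 are view-local. They are PSD because $C_i\succeq cI$ and $\|H_i\|\le1$. Their objective is

$$f_B(\gamma)=\tilde f(\gamma)+c\lambda_1(H_\gamma),\qquad\tilde f(\gamma)=\lambda_1(C_\gamma)+\mu\|\gamma\|^2.$$

The function $\tilde f$ is convex and within $O(\delta)$ of $f_A$ on $\Delta$.

For $\gamma\ne\alpha$, let $d=(\gamma-\alpha)/\|\gamma-\alpha\|_\infty$. The point $\alpha-\sqrt\delta\,d$ lies in $\Delta$. The function $f_A$ is stationary along $\Delta$ at $\alpha$ and has bounded second derivatives (Section B.3). Therefore $\tilde f(\alpha-\sqrt\delta\,d)\le\tilde f(\alpha)+O(\delta)$. By convexity,

$$\tilde f(\gamma)-\tilde f(\alpha)\ge-O(\sqrt\delta)\|\gamma-\alpha\|_\infty.$$

Since $c=\Theta(1/\log M)$, Lemma 4.5 now gives

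$$f_B(\gamma)-f_B(\alpha)\ge\Big(\frac cM-O(M^{-2})\Big)\|\gamma-\alpha\|_\infty-2\eta\ge\frac c{2M}\|\gamma-\alpha\|_\infty-2\eta.$$

We have $\eta\le\ell\,\varepsilon^{1+2\kappa/3}=o(c\varepsilon/M)$. So every $\gamma$ with $\|\gamma-\alpha\|_\infty>\varepsilon$ has $f_B(\gamma)\ge\min_\Delta f_B+c\varepsilon/(4M)$. As $\min_\Delta f_B=O(1)$, the tuple $B$ is a $\theta$-robust $\varepsilon$-core with $\theta=\Theta(c\varepsilon/M)=\varepsilon^{1+o(1)}$.

Its size is $r_2$ times a mild factor, which is $O(\varepsilon^{-3/2-5\kappa})$. Replacing $\kappa$ by $\kappa/5$ completes the proof. ∎
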